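# A Dichotomy for Linear Constraints in Low Rank Approximation of Multilevel Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a system of homogeneous linear constraints, which may couple any indices of a tensor, and impose it at each of $m$ levels. For approximation in the Frobenius norm in a fixed tree format (matrix rank, Tucker, tensor train, hierarchical), we prove that only two things can happen. If every unfolding of the constraint space used by the format is closed under the product $XY^*Z$, then truncation of singular values at any threshold preserves the constraints for all $m$. We describe all such constraints. Otherwise, for all large $m$, some constrained tensor has an exponentially accurate low rank approximation and yet is almost orthogonal to every constrained tensor whose ranks are at most $\exp(\delta m)$ times larger. Here $\delta>0$ depends only on the constraints and the format. For multilevel Hankel tensors with $s$ indices and level size at least 3, we obtain a gap for the canonical rank as well, from $r$ to $r^\gamma$ with any $\gamma<(s+1)/(s-1)$.

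**AMS subject classifications:** 15A69, 15B05, 65F55

**Key words:** Tensors, linear constraints, structured low rank approximation, multilevel matrices, tensor trains, ternary rings of operators.

## 1. Introduction

An algorithm that combines linear structure with low rank needs approximations that stay in the structured class. For constraints that involve a single index of a tensor, this costs nothing: the factors of a minimal approximation inherit the constraints. This was shown for two factors in [13] and for any number of factors by Tyrtyshnikov [19].

For constraints that couple several indices, the known results go in both directions. Group symmetries and particle number conservation give block sparse tensor networks that are compatible with truncation [3, 16]. The singular value decomposition (SVD) also extends to matrices over $*$-algebras [9]. On the other hand, the truncated SVD of a finite Hankel matrix need not be Hankel, even for rank one [12].

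Such a failure does not by itself make a constraint expensive, since another method may find a structured approximation that is nearly as good. For infinite Hankel matrices and the spectral norm there is no loss at all [1], and finite positive semidefinite Hankel matrices have accurate Hankel approximations of small rank [11]. In this paper we determine, for multilevel tensors and tree formats, which constraints can be kept at a moderate cost by any method whatever.

Let $L$ be a subspace of $V_1\otimes\cdots\otimes V_s$, where $V_v=\mathbb C^{p_v}$ and $s\ge2$. We regard $L$ as the solution set of the constraints. We write $\|\cdot\|$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the corresponding inner product, linear in the first argument. Real entries are discussed at the end of Section 3.

For tensors $A$ and $B$, let $A\boxtimes B$ have the entry $A_{ij\dots k}B_{i'j'\dots k'}$ in position $(i,i'),(j,j'),\dots,(k,k')$. Put
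$$L_m=\operatorname{span}\{A_1\boxtimes\cdots\boxtimes A_m:\ A_1,\dots,A_m\in L\}.$$
This is the space of $m$-level tensors that satisfy the constraints at every level. For example, if $L$ consists of the Toeplitz matrices, then $L_m$ consists of the $m$-level Toeplitz matrices.

A *format* is a tree with vertices $1,\dots,s$. Deleting an edge $e$ splits the indices into two groups and turns $A$ into a matrix $A^e$, its *unfolding*. A single edge gives the matrix rank and a path gives tensor trains [14]. Vertices with $p_v=1$ are allowed, so the Tucker and hierarchical formats [6] are included. Up to the order of rows and columns, $(A\boxtimes B)^e=A^e\otimes B^e$. For positive integers $r=(r_e)$, the error of unconstrained approximation is
$$d_r(A)=\min\{\|A-C\|:\ \operatorname{rank}C^e\le r_e\text{ for all }e\}.$$

Call a space $M$ of matrices *ternary* (a ternary ring of operators, see [7]) if
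$$XY^*Z\in M\quad\text{for all }X,Y,Z\in M. \tag{1.1}$$
Call $L$ ternary for the given format if all the spaces $L^e$ are ternary. It does not matter which of the two groups numbers the rows.

Our main result, Theorem 3.2, shows that (1.1) decides the question. If $L$ is ternary, then for every $m$ the constraints can be kept at the price of a factor $2$ in the ranks and $\sqrt{2(s-1)}$ in the error. If $L$ is not ternary, then for large $m$ there is a tensor in $L_m$ with exponentially small unconstrained error, whose constrained relative error is exponentially close to $1$. This remains so when the ranks are multiplied by $\exp(\delta m)$, which is a fixed power of the size of the array. The ternary spaces are described in Theorem 2.1. In Section 4 we obtain explicit exponents for Hankel and Toeplitz constraints.

The main step is the lower bound of Theorem 3.1. It rests on Hirschman's form of the three lines theorem [8], which was used in [10, 18] to obtain remainder terms in entropy inequalities. The closest earlier results known to us concern interpolation of particular function spaces. Interpolation fails for Hardy spaces in infinitely many variables [4], its constants grow exponentially with the number of variables [2], and tensor powers cause a loss for subspaces of weighted $\ell^p$ spaces [20]. Lemmas 2.1, 2.3, 3.1 and 3.2 are standard, and we prove them only for completeness.

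## 2. Constrained decompositions of tensors

Group the terms of the SVD of a matrix as
$$X=\sum_j\sigma_jU_j, \tag{2.1}$$
where the $\sigma_j$ are the distinct positive singular values. The $U_j$ are partial isometries with mutually orthogonal column spaces and mutually orthogonal row spaces. A *truncation* of $X$ is the sum of the terms with $\sigma_j>\tau$ for some $\tau$. Thus equal singular values are kept or dropped together. A truncation of a tensor is a truncation of one of its unfoldings.

**Lemma 2.1.** *If $M$ is ternary, then $M^{\otimes m}$ is ternary and contains all truncations of its elements.*

*Proof.* The product (1.1) of Kronecker products is computed factor by factor, so $M^{\otimes m}$ is ternary. A ternary space that contains $X$ also contains $(XX^*)^kX=\sum_j\sigma_j^{2k+1}U_j$ for all $k\ge0$. Solving a Vandermonde system shows that it contains every $U_j$. □

The converse fails for one level: symmetric matrices contain their truncations but are not ternary. Two levels are enough.

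**Lemma 2.2.** *If $XX^*X\in M\otimes M$ for all $X\in M\otimes M$, then $M$ is ternary.*

*Proof.* Suppose a space is closed under $X\mapsto XX^*X$. Apply this map to $aX+bY+cZ$ and take the coefficient of $a\bar bc$. It follows that the space is closed under $XY^*Z+ZY^*X$.

This applies to $M\otimes M$. Since $W\otimes W\in M\otimes M$ implies $W\in M$, the hypothesis for $X\otimes X$ shows that it applies to $M$ too. For $X,Y,Z\in M$ put $F=XY^*Z$ and $G=ZY^*X$. Then $F+G\in M$. Using $X\otimes X$, $Y\otimes Y$ and $Z\otimes Z$, we also get $F\otimes F+G\otimes G\in M\otimes M$. Hence
$$(F-G)\otimes(F-G)=2(F\otimes F+G\otimes G)-(F+G)\otimes(F+G)$$
lies in $M\otimes M$. So $F-G\in M$, and therefore $F\in M$. □

By a *Schur system* we mean a finite family of matrix spaces $\mathcal U_\alpha$ with the following properties. All the matrices have the same number of rows, and those in $\mathcal U_\alpha$ have $n_\alpha$ columns. For $J\in\mathcal U_\alpha$ and $J'\in\mathcal U_\beta$, the product $J^*J'$ is zero if $\alpha\neq\beta$ and is a scalar matrix if $\alpha=\beta$. We call $\alpha$ a *label* and $n_\alpha$ its *size*. Each $\mathcal U_\alpha$ has a basis of isometries with mutually orthogonal ranges.

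**Lemma 2.3** (cf. [17])**.** *A space $M$ is ternary if and only if*
$$M=\operatorname{span}\{JK^\top:\ J\in\mathcal U_\alpha,\ K\in\mathcal W_\alpha\text{ for some }\alpha\} \tag{2.2}$$
*for two Schur systems with the same labels and sizes.*

*Proof.* The product $J_1K_1^\top(J_2K_2^\top)^*J_3K_3^\top$ vanishes unless the three labels agree, and then it is a multiple of $J_1K_3^\top$. So the space (2.2) is ternary.

Conversely, let $M$ be ternary. Then
$$\mathfrak A=\begin{bmatrix}\operatorname{span}MM^*&M\\ M^*&\operatorname{span}M^*M\end{bmatrix}$$
is a $*$-algebra of matrices. The units $Q_1,Q_2$ of its diagonal blocks are orthogonal projectors, and $M=Q_1\mathfrak AQ_2$. The algebra $\mathfrak A$ is $*$-isomorphic to a direct sum of full matrix algebras. Hence it is spanned by matrix units $E^\alpha_{ij}$, which can be chosen so that each $E^\alpha_{ii}$ lies under $Q_1$ or under $Q_2$.

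Write $E^\alpha_{ij}=J_i^\alpha(J_j^\alpha)^*$, where the $J_i^\alpha$ are isometries with mutually orthogonal ranges. Let $\mathcal U_\alpha$ be spanned by the $J_i^\alpha$ that belong to $Q_1$, and let $\mathcal W_\alpha$ be spanned by the complex conjugates of those that belong to $Q_2$. This gives (2.2). □

We now extend this description to a tree. Give each edge a finite set of labels with sizes. For each vertex $v$ and each choice $a=(a_e)$ of labels on the edges at $v$, take a space of *admissible cores*
$$G_v(a)\subseteq V_v\otimes\bigotimes_{e\ni v}\mathbb C^{n_{a_e}}.$$
We require the following condition.

**(S)** Fix an edge $e$ at $v$ and the labels on the other edges at $v$. Read the cores as matrices whose columns are numbered by the index of $e$. Then, as $a_e$ varies, the spaces $G_v(a)$ form a Schur system.

Choose a label for every edge and an admissible core for every vertex, and sum the product of the cores over the indices of the edges. The span of all tensors obtained in this way will be called a *block space*.

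**Theorem 2.1.** *For a space $L$ and a given format, the following are equivalent:*

1. *$L$ is ternary;*
2. *for every $m$, the space $L_m$ contains all truncations of its elements;*
3. *$L_2$ contains all truncations of its elements;*
4. *$L$ is a block space.*

*Proof.* Lemma 2.1 gives 1 ⇒ 2, and 2 ⇒ 3 is trivial. A space that contains all truncations of (2.1) contains every $U_j$, and hence $XX^*X$. So 3 ⇒ 1 by Lemma 2.2.

Assume 4. For an edge $e$ with endpoint $v$, consider the branch on the side of $v$. Let $\mathcal W_\alpha$ be the span of the contractions of admissible cores in this branch with label $\alpha$ on $e$. We show by induction on the size of the branch that these spaces form a Schur system. They are spanned by the matrices
$$K=\Big(I\otimes\bigotimes_{f\ni v,\ f\ne e}J_f\Big)T,\qquad T\in G_v(a), \tag{2.3}$$
where $J_f$ comes from the branch beyond $f$ and has label $a_f$. For two such matrices,
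$$K^*K'=T^*\Big(I\otimes\bigotimes_f J_f^*J_f'\Big)T'.$$
By induction this is zero unless the labels agree on all $f\ne e$, and then it is a multiple of $T^*T'$. Condition (S) completes the induction. Applying this to both sides of $e$, we see that $L^e$ has the form (2.2). This proves 1.

Assume 1. For every edge fix a representation (2.2), discarding labels for which one of the two spaces is zero. Given a vertex $v$ and an edge $f$ at $v$, denote by $\mathcal U^f$ the system on the side away from $v$, and by $\mathcal W^f$ the system on the side of $v$. Define
$$G_v(a)=\operatorname{span}\Big\{\Big(I\otimes\bigotimes_{f\ni v}J_f^*\Big)A:\ A\in L,\ J_f\in\mathcal U^f_{a_f}\Big\}.$$
By (2.2), the operators $J'J^*$ with $J,J'\in\mathcal U^f_\alpha$ map $L$ into itself. Also, the sum of $JJ^*$ over the isometric bases of all the $\mathcal U^f_\alpha$ is the identity on $L$. For different $f$ these operators act on disjoint groups of indices. Consequently,
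$$L=\operatorname{span}\Big\{\Big(I\otimes\bigotimes_{f\ni v}J_f\Big)T:\ T\in G_v(a),\ J_f\in\mathcal U^f_{a_f}\text{ for some }a\Big\}. \tag{2.4}$$

Fix an edge $e$ at $v$. The tensors in (2.4) have the unfoldings $J_eK^\top$, with $K$ as in (2.3). For a nonzero $J\in\mathcal U^e_\alpha$ we have $J^*L^e=(\mathcal W^e_\alpha)^\top$. Hence $\mathcal W_\alpha^e$ is the span of the matrices (2.3) with $a_e=\alpha$. If the $J_f$ are fixed isometries, then $K^*K'=T^*T'$, which gives (S). Finally, induction on the size of a branch shows that each of our systems is spanned by the contractions of admissible cores in its branch. By (2.2), $L$ is the block space of these cores. □

The constraints of [19] correspond to one label of size 1 on each edge. For a fixed particle number [3], the labels are the particle numbers of a branch. For the invariants of a compact group acting unitarily on each $V_v$ [16], the labels are irreducible representations.

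For $s=2$, condition (1.1) is easy to test. A sparsity pattern is ternary exactly when it is a union of full rectangles with no common rows or columns. A space of square matrices that contains $I$ is ternary exactly when it is an algebra closed under $X\mapsto X^*$. Thus circulants are ternary. Toeplitz, Hankel, symmetric and upper triangular matrices of order at least 2 are not, and neither are tridiagonal matrices of order at least 3.

## 3. Constrained approximations of tensors

We first recall two facts about unconstrained approximation. Choose a root of the tree, and order the edges so that each comes after all the edges below it. A *sweep* visits the edges in this order. At each edge it replaces the unfolding of the current tensor by a leading partial sum of an SVD of that unfolding.

**Lemma 3.1** (cf. [6, 14])**.** *No step of a sweep increases a singular value of any unfolding, and the discarded parts are mutually orthogonal. In particular,*
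$$\max_e d_{r_e}(A^e)^2\le d_r(A)^2\le\sum_e d_{r_e}(A^e)^2. \tag{3.1}$$

*Proof.* The step at $e$ can be carried out by an orthogonal projector acting on either of the two index groups of $e$. For any edge $f$, one of these groups is contained in a group of $f$. So the step multiplies the unfolding at $f$ by an orthogonal projector, which proves the first assertion.

Let $\Pi_f$ be the projector of step $f$ on the lower group of $f$. If $e$ comes after $f$, then one of the groups of $e$ is disjoint from that group. Hence all tensors obtained from step $f$ onwards are fixed by $\Pi_f$, whereas the part discarded at $f$ is annihilated by $\Pi_f$. This proves the orthogonality. Keeping $r_e$ terms at each edge gives the upper bound in (3.1). The lower bound is obvious. □

The entropy of a probability vector $q$ is $-\sum_iq_i\log q_i$. For a matrix with $\|X\|=1$, let $H(X)$ be the entropy of its squared singular values, counted with multiplicity.

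**Lemma 3.2.** *Let a probability vector $q$ have entropy $h$, and let $\rho>h$. There is $c>0$ such that, for every $m$, some set of at most $\exp(\rho m)$ entries of $q^{\otimes m}$ has sum at least $1-\exp(-cm)$.*

*Proof.* Take the entries greater than $\exp(-\rho m)$. For $0<t<1$, the other entries have sum at most $\big(\exp(-\rho t)\sum_iq_i^{1-t}\big)^m$. The expression in brackets equals 1 at $t=0$, and its derivative there is $h-\rho<0$. □

Thus, for any $\rho>H(X)$, rank $\exp(\rho m)$ suffices to approximate $X^{\otimes m}$ with exponentially small error. This is the usual compression argument of information theory [15]. We will show that constrained approximation needs a strictly larger exponent.

We use Hirschman's inequality ([8]; see also [5, Lemma 1.3.8]). If $F$ is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$, then for $0<\theta<1$
$$\log|F(\theta)|\le\int_{\mathbb R}w_\theta(t)\log|F(it)|\,dt+\int_{\mathbb R}w_{1-\theta}(t)\log|F(1+it)|\,dt, \tag{3.2}$$
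where
$$w_\theta(t)=\frac{\sin\pi\theta}{2(\cosh\pi t-\cos\pi\theta)},\qquad\int_{\mathbb R}w_\theta(t)\,dt=1-\theta.$$

For a nonzero matrix (2.1) and a complex number $z$, put
$$X(z)=\sum_j\sigma_j^{1+z}U_j.$$
In what follows, $P$ is the orthogonal projector onto the matrix space $M$.

**Lemma 3.3.** *Let $Y$ be a nonzero matrix, not necessarily in $M$. Let $\varepsilon>0$ and $\theta=\varepsilon/(1+\varepsilon)$. If $B\in M^{\otimes m}$ has norm 1 and rank $R$, then*
$$\log|\langle (PY)^{\otimes m},B\rangle|^2\le\theta\log R+m\int_{\mathbb R}w_\theta(t)\log\big\|PY\big(\varepsilon-i(1+\varepsilon)t\big)\big\|^2dt. \tag{3.3}$$

*Proof.* The function
$$F(\zeta)=\big\langle Y\big(\varepsilon-(1+\varepsilon)\zeta\big)^{\otimes m},B\big\rangle$$
is entire and bounded on the strip. Since $P^{\otimes m}B=B$, we may apply $P$ to every factor in the first argument. This gives
$$F(\theta)=\langle(PY)^{\otimes m},B\rangle,\qquad|F(it)|\le\big\|PY\big(\varepsilon-i(1+\varepsilon)t\big)\big\|^m.$$
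On the other boundary line we do not apply $P$. If $\operatorname{Re}z=-1$, then $Y(z)^{\otimes m}$ has spectral norm 1. Hence $|F(1+it)|$ is at most the sum of the singular values of $B$, which is at most $\sqrt R$. It remains to use (3.2). □

**Theorem 3.1.** *Let $X\in M$, $\|X\|=1$ and $XX^*X\notin M$. Then*
$$\Delta=\int_{\mathbb R}\frac{\pi}{4\sinh^2(\pi t/2)}\,\log\frac1{\|PX(it)\|^2}\,dt>0.$$
*For every $\rho<H(X)+\Delta$ there is $\theta\in(0,1)$ such that, for all $m$ and all $B\in M^{\otimes m}$,*
$$|\langle X^{\otimes m},B\rangle|^2\le\big(\exp(-\rho m)\operatorname{rank}B\big)^\theta\,\|B\|^2. \tag{3.4}$$

*Proof.* The norm of $X(z)$ is positive and depends only on $\operatorname{Re}z$. Therefore
$$g(z)=\log\frac{\|X(z)\|^2}{\|PX(z)\|^2}$$
is a continuous function with values in $[0,\infty]$, and it vanishes exactly when $X(z)\in M$. The logarithm in the definition of $\Delta$ is $g(it)$.

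Suppose that $g(it)=0$ for all real $t$. The functions $t\mapsto\sigma_j^{it}$ are linearly independent, so all the $U_j$ lie in $M$. Then $XX^*X=\sum_j\sigma_j^3U_j\in M$, contrary to the assumption. Hence $g(it)$ is positive on an interval, and $\Delta>0$.

We may assume $\|B\|=1$. Apply Lemma 3.3 with $Y=X$. Since $(1-\theta)/\theta=1/\varepsilon$, the right side of (3.3) equals $\theta(\log R-m\rho_\varepsilon)$, where
$$\rho_\varepsilon=-\frac1\varepsilon\log\|X(\varepsilon)\|^2+\int_{\mathbb R}\frac{w_\theta(t)}{\theta}\,g\big(\varepsilon-i(1+\varepsilon)t\big)\,dt.$$
Let $\varepsilon\to0$. If $q_i$ are the squared singular values of $X$, then $\|X(\varepsilon)\|^2=\sum_iq_i^{1+\varepsilon}$. So the first term tends to $H(X)$. In the second term the integrand is nonnegative, and for $t\ne0$
$$\frac{w_\theta(t)}\theta\to\frac{\pi}{2(\cosh\pi t-1)}=\frac{\pi}{4\sinh^2(\pi t/2)}.$$
This weight is even, so Fatou's lemma gives $\liminf\rho_\varepsilon\ge H(X)+\Delta$. Any $\varepsilon$ with $\rho_\varepsilon\geq\rho$ yields (3.4). □

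We come to the main result.

**Theorem 3.2.** *Fix a space $L$ and a format.*

*(a) Suppose that $L$ is ternary. Then truncations preserve $L_m$ for all $m$. Moreover, for every $A\in L_m$ and all ranks $r$ there is $B\in L_m$ such that*
$$\operatorname{rank}B^e\le2r_e\ \text{ for all }e,\qquad\|A-B\|\le\sqrt{2(s-1)}\;d_r(A).$$

*(b) Suppose that $L^e$ is not ternary for some edge $e$. Then there is $\delta>0$ with the following property. For every sufficiently large $m$ there are a tensor $A\in L_m$ of norm 1 and ranks $r$ such that*
$$d_r(A)\le\exp(-\delta m),$$
*whereas every $B\in L_m$ with $\operatorname{rank}B^e\le\exp(\delta m)\,r_e$ satisfies*
$$|\langle A,B\rangle|\le\exp(-\delta m)\|B\|,\qquad\|A-B\|^2\ge1-\exp(-2\delta m). \tag{3.5}$$

*Proof.* (a) The first assertion is part of Theorem 2.1. For the second, we perform a sweep that uses only truncations. At an edge $e$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the current unfolding, continued by zeros, and put $k=r_e$. If $\lambda_{k+1}=0$, we change nothing. Otherwise let $\lambda_{a+1}=\cdots=\lambda_b$ be all the singular values equal to $\lambda_{k+1}$, so that $a\le k<b$.

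If $b\le2k$, we keep $b$ terms, and the squared error is at most $\sum_{j>k}\lambda_j^2$. If $b>2k$, we keep $a$ terms. Then $k-a<b-k$, and the squared error is
$$(k-a)\lambda_{k+1}^2+\sum_{j>k}\lambda_j^2\le2\sum_{j>k}\lambda_j^2.$$
Every step stays in $L_m$. By Lemma 3.1, the result $B$ has ranks at most $2r_e$, and
$$\|A-B\|^2\le2\sum_ed_{r_e}(A^e)^2\le2(s-1)\,d_r(A)^2.$$

(b) Put $M=L^e\otimes L^e$. By Lemma 2.2 there is $A_0\in L_2$ of norm 1 such that $X=A_0^e$ satisfies $XX^*X\notin M$. Take $\Delta$ from Theorem 3.1 and choose $\beta>0$ with $4\beta<\Delta$.

First let $m=2k$. Put
$$A=A_0^{\boxtimes k},\qquad r_f=\big\lceil\exp\big(k(H(A_0^f)+\beta)\big)\big\rceil\quad\text{for every edge }f.$$
By Lemma 3.2 and (3.1), $d_r(A)^2\le(s-1)\exp(-ck)$ for some $c>0$. Now apply Theorem 3.1 with $\rho=H(X)+4\beta$. If $B\in L_{2k}$ and $\operatorname{rank}B^e\le\exp(2\beta k)\,r_e$, then
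$$|\langle A,B\rangle|^2\le\big(2\exp(-\beta k)\big)^\theta\|B\|^2. \tag{3.6}$$

For $m=2k+1$, fix $C\in L$ of norm 1 and take $A=A_0^{\boxtimes k}\boxtimes C$. With the ranks $r_f'=r_f\operatorname{rank}C^f$, the bound for the unconstrained error is unchanged. Given $B\in L_m$, contract its last level with $\bar C$. The result $B'$ lies in $L_{2k}$ and satisfies
$$\langle A,B\rangle=\langle A_0^{\boxtimes k},B'\rangle,\qquad\|B'\|\le\|B\|.$$
Writing $C^e$ as a sum of rank one matrices shows that $\operatorname{rank}(B')^e\le\operatorname{rank}C^e\cdot\operatorname{rank}B^e$. So (3.6) applies to $B'$ if $\operatorname{rank}B^e\le\exp(\delta m)r_e'$, $\delta<\beta$ and $m$ is large.

In both cases a sufficiently small $\delta$ gives the bound for the unconstrained error and the first inequality in (3.5). The second inequality follows by minimizing $\|A-tB\|$ over scalars $t$. □

Tensors with this behaviour are easy to find. In case (b), the condition $XX^*X\in M$ defines a proper real algebraic subset of $L_2$. So the proof works for almost every $A_0\in L_2$ of norm 1.

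For matrices, the same dichotomy holds in the spectral norm $\|\cdot\|_2$. Denote by $\lambda_j(A)$ the $j$th largest singular value of $A$.

**Corollary 3.1.** *If $M$ is ternary, then for every $A\in M^{\otimes m}$ and every $r$ there is $B\in M^{\otimes m}$ of rank at most $r$ with $\|A-B\|_2=\lambda_{r+1}(A)$. If $M$ is not ternary, then there is $\delta'>0$ such that, for all large $m$, some $A\in M^{\otimes m}$ and some $r\geq 1$ satisfy*
$$\|A-B\|_2>\exp(\delta'm)\,\lambda_{r+1}(A)$$
*for all $B\in M^{\otimes m}$ of rank at most $\exp(\delta'm)\,r$.*

*Proof.* In the first case, truncate at the threshold $\lambda_{r+1}(A)$.

In the second case take $A$, $r$ and $\delta$ from Theorem 3.2(b), and put $\kappa=\exp(\delta m/2)$. Suppose that $B\in M^{\otimes m}$ has rank at most $2\kappa r$ and that $\|A-B\|_2\le\kappa\lambda_{2r+1}(A)$. The matrix $A-B$ lies within Frobenius distance $d_r(A)$ of a matrix of rank at most $(2\kappa+1)r$. Since $r\lambda_{2r+1}(A)^2\le d_r(A)^2$, we obtain
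$$\|A-B\|^2\le(2\kappa+1)r\,\|A-B\|_2^2+d_r(A)^2\le4\kappa^3d_r(A)^2\le4\exp(-\delta m/2).$$
For large $m$ this contradicts (3.5). So the assertion holds with the rank $2r$ and $\delta'=\delta/2$. □

If the constraints have real coefficients, then Theorem 3.2 and Corollary 3.1 also hold over the reals. For (a), note that truncations of real tensors are real. For (b), the real and imaginary parts of $A$ lie in $L_m$, and each is within $d_r(A)$ of a real tensor with ranks at most $2r$. Their inner products with a real $B$ do not exceed $|\langle A,B\rangle|$ in modulus. One of the two parts has norm at least $1/\sqrt2$. We normalize it and replace $r$ and $\delta$ by $2r$ and $\delta/2$.

## 4. Hankel and Toeplitz constraints

A tensor with indices in $\{0,\dots,n-1\}$ is *Hankel* if its entries depend only on the sum of the indices. In this case a choice of $Y$ outside the constraint space in Lemma 3.3 gives an explicit gap. It holds also for the *canonical rank* considered in [19], which is the least number of tensor products of vectors whose sum is the given tensor.

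**Theorem 4.1.** *Let $s\ge2$ and $1\le\gamma<(s+1)/(s-1)$. There are $\delta>0$ and $m_0$ with the following property. For all $n\ge3$ and $m\ge m_0$ there exist an integer $r\ge\exp(\delta m)$ and a real $m$-level Hankel tensor $A$ of norm 1, with $s$ indices and level size $n$, such that:*

1. *$A$ is within $\exp(-\delta m)$ of a real tensor of canonical rank at most $r$;*
2. *every $m$-level Hankel tensor $B$ of the same shape and of canonical rank at most $r^\gamma$ satisfies $|\langle A,B\rangle|\le\exp(-\delta m)\|B\|$.*

*Proof.* Let $u_0,u_1,\dots$ be the coordinate vectors. Put
$$E=u_0^{\otimes s},\qquad D=u_1\otimes u_1\otimes u_0^{\otimes(s-2)}.$$
Let $Z$ be the sum of the $N=s(s+1)/2$ coordinate tensors with index sum 2. For small $\eta>0$ define
$$A_0=E+\eta Z,\qquad A=\big(A_0/\|A_0\|\big)^{\boxtimes m}.$$

We begin with the unconstrained approximation. Let $x$ be the unit vector along $u_0+\eta u_2$, and complete $x,u_1$ to a real orthonormal basis of $\operatorname{span}\{u_0,u_1,u_2\}$. Then
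$$A_0=x^{\otimes s}+\eta Z'+O(\eta^2),$$
where $Z'$ is the sum of the $N-s$ products that have $u_1$ in two positions and $x$ in the others. In the corresponding product basis, consider the squared coefficients of $A_0/\|A_0\|$. One of them is $1-O(\eta^2)$, another $N-s$ are $\eta^2+O(\eta^3)$, and the rest are $O(\eta^4)$. Their entropy is therefore
$$h=(N-s)\,\eta^2\log\eta^{-2}+O(\eta^2). \tag{4.1}$$
Each coefficient of $A$ in the product basis contributes one canonical term. So, by Lemma 3.2, assertion 1 holds for any $h'>h$ with $r=\lceil\exp(h'm)\rceil$ and a sufficiently small $\delta$.

For the lower bound, use the unfolding in which the first index numbers the rows. Its rank does not exceed the canonical rank. The projector $P$ onto the Hankel tensors averages the entries with equal index sums, so $PE=E$ and $PD=Z/N$. Take $Y=E+N\eta D$. Then $PY=A_0$ and $Y(z)=E+(N\eta)^{1+z}D$. Hence
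$$\log\|PY(z)\|^2=\varphi(\operatorname{Re}z),\qquad\varphi(t)=\log\Big(1+\frac{(N\eta)^{2+2t}}{N}\Big).$$
In particular, $\varphi(0)=\log\|A_0\|^2$. Let $B$ be an $m$-level Hankel tensor of norm 1 whose unfolding has rank $R$. Lemma 3.3 gives
$$\log|\langle A,B\rangle|^2\le\theta\log R+m(1-\theta)\varphi(\varepsilon)-m\varphi(0)=\theta(\log R-m\rho_\varepsilon),$$
where now
$$\rho_\varepsilon=\varphi(0)-\frac{\varphi(\varepsilon)-\varphi(0)}{\varepsilon}.$$
As $\varepsilon\to0$, this tends to
$$\rho_0=\varphi(0)-\varphi'(0)=N\eta^2\log\eta^{-2}+O(\eta^2). \tag{4.2}$$

By (4.1) and (4.2), the ratio $\rho_0/h$ tends to $N/(N-s)=(s+1)/(s-1)$ as $\eta\to0$. So we can fix $\eta$, and then $h'>h$ and $\varepsilon$, with $\gamma h'<\rho_\varepsilon$. For $R\le r^\gamma$ the inner product $\langle A,B\rangle$ is then exponentially small in $m$. None of these choices depends on $n$. □

**Corollary 4.1.** *For $s=2$, Theorem 4.1 holds for the ordinary matrix rank with every $1\le\gamma<3$, both for multilevel Hankel and for multilevel Toeplitz matrices.*

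*Proof.* Reversing the order of the columns at every level interchanges the two classes and preserves ranks and inner products. □

There is no conflict with the preservation of Toeplitz factors in [13, 19]. There the row and column indices of a level are merged into one index, so the constraint involves a single direction. Here the rank separates rows from columns.

We close with the practical meaning of these results. Condition (1.1) can be checked on a basis of $L$, at a cost independent of the number of levels. If it holds, SVD rounding with thresholds keeps the constraints, and Theorem 2.1 describes the admissible cores. If it fails, then for many levels no structure preserving algorithm can compete with the SVD on all inputs, whatever its running time. The remedy is to choose a format in which the constraints are ternary.

Our lower bounds concern a growing number of levels. They do not settle the case of a fixed number of levels of growing size. For the canonical rank with $s>2$ we have treated only Hankel constraints, and we do not know whether the exponent $(s+1)/(s-1)$ is the largest possible.
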